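# Three-way Cross-Fitting and Minimax Rates when Treatment and Outcome Depend on Different Covariates with Known Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Three-way cross-fitting trains the two nuisance functions of a doubly robust estimator on separate samples. We study its optimality when the propensity score and the outcome regression depend on different, non-nested sets of covariates. We assume that the marginal density of each set is known, while their joint density is only bounded above and below.

Let $a$ and $b$ be the ratios of smoothness to dimension for the two nuisance functions. For the expected conditional covariance with uniform margins and $a+b<1/2$, we prove that the minimax exponent is $\{a+b+\max(a,b)\}/\{1+2\max(a,b)\}$. Three-way cross-fitting attains it, and every second-order U-statistic is polynomially slower. If at most half of the covariates are shared, we determine the rate up to constants. It contains a further factor $(\log n)^{-1/2}$ when $a=b$. Under the same dimension restriction and conditions on the target, we also obtain exact rates for constant treatment effects, for conditional covariances and, when $a>b$, for conditional average treatment effects.

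## 1 Introduction

Individual treatment decisions are often based on a few variables $C$, even when a longer vector $X$ is needed to remove confounding. Let $A\in\{0,1\}$ be a treatment and $Y$ an outcome. Two standard targets are the conditional average treatment effect (CATE) given $C$, and the conditional covariance $\mathbb E\{\mathrm{Cov}(A,Y|X)|C\}$. Both can be estimated by regressing a doubly robust pseudo-outcome on $C$ (Kennedy, 2023).

With ordinary cross-fitting (CF), the resulting bias is bounded by the product of two nuisance errors (Chernozhukov et al., 2018). Newey and Robins (2018) proposed training the nuisance functions on independent samples, which leaves only the product of their biases. Fisher and Fisher (2023) named this *three-way* CF and extended it to conditional estimands. They use one spline basis, of dimension below $n$, for both nuisance functions.

The minimax theory for these problems has likewise treated both nuisance functions as smooth functions of one common vector (Robins et al., 2008, 2009; Kennedy et al., 2024). When its density is known, 3-way CF can be optimal (McGrath and Mukherjee, 2022; McClean et al., 2024), but it reproduces a rate that second-order U-statistics already attain. Recent work gives lower bounds for rough designs (Aronow and Lopatto, 2026; Hou and Li, 2026). It also covers two distinct black-box learners, described by their approximation and stochastic errors (Gu et al., 2026; Hu and Simchi-Levi, 2026).

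In applications the two nuisance functions often have different arguments. Treatment depends on confounders $W$ and instruments $U$, while the outcome depends on $W$ and precision variables $V$ (Hahn, 2004; Brookhart et al., 2006). We study this model when the densities of $(W,U)$ and $(W,V)$ are known and the dependence between $U$ and $V$ is unknown.

We find a new minimax rate, and show that 3-way CF attains it. The optimal tuning is unusual: the *smoother* nuisance function, relative to its dimension, receives many more than $n$ basis functions. Our lower bounds use uniform margins. They are sharp up to constants when $W$ contains at most half of the covariates, for the estimands listed in Corollary 1. For the expected conditional covariance they are sharp up to logarithms for every dimension of $W$.

As an illustration, let $W,U,V$ each have dimension 3, and let both nuisance functions have smoothness $0.6$. The guarantees for the expected conditional covariance are as follows, ignoring logarithms in the first four rows.

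| Procedure | Error |
|---|---|
| 3-way CF with a common basis (Fisher and Fisher, 2023) | $n^{-2/15}$ |
| Product of optimal nuisance errors, using separate covariates | $n^{-1/6}$ |
| 3-way CF with separate bases of dimension $n$ | $n^{-1/5}$ |
| Second-order estimator on $X$, full density known (Robins et al., 2008) | $n^{-4/19}$ |
| This paper (minimax) | $n^{-1/4}(\log n)^{-1/2}$ |

### 1.1 Intuition for the new rate

Let $\pi=\mathbb E(A|X)$ and $\eta=\mathbb E(Y|X)$. The difficult part of the expected conditional covariance is $\mathbb E(\pi\eta)$. Split $\pi$ into components $\pi_l$ with $k_l\ge n$ degrees of freedom, and $\eta$ into components $\eta_m$ with $k'_m\ge n$. We want the total of the table with entries $\mathbb E(\pi_l\eta_m)$.

A row sum equals $\mathbb E(\pi_lY)$. Pairs of observations that are close in $(W,U)$ estimate it with variance $k_l/n^2$. Column sums are similar. Adding rows to columns counts their overlap twice, so we also need individual entries. These can be estimated from triples, in which one observation is close to a second in $(W,U)$ and to a third in $(W,V)$. The variance is then $k_lk'_m/n^3$. Three-way CF performs exactly this inclusion–exclusion.

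A perturbation at a single resolution would be exposed by its row and column sums. Our lower bound instead places alternating entries $-\epsilon,+\epsilon,\dots,-\epsilon$ along a staircase of about $\log n$ cells. Every row and column sum vanishes, except in the finest row and the finest column. The table still totals $-\epsilon$.

Several ingredients have precedents. Random-sign mixtures were used by Robins et al. (2009), and products of signs occur in bipartite block models (Feldman et al., 2015). Alternating paths are classical in the study of sums of univariate functions (Arnold, 1957). We keep densities bounded with the complex Riesz products of Salem and Zygmund (1947). Small clusters of design points also underlie the lower bounds of Shen et al. (2020).

Sections 2 and 3 give notation and estimands. Section 4 describes the estimators, Section 5 lists our assumptions, and Section 6 states the results. All proofs are in the appendices.

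## 2 General notation

Let $Z=(X,A,Y)$, where $X=(W,U,V)\in[0,1]^d$. The three blocks have dimensions $d_W\ge0$ and $d_U,d_V\ge1$. Write $X^{(1)}=(W,U)$ and $X^{(2)}=(W,V)$, with dimensions $d_1,d_2$ and densities $f_1,f_2$. Let $C$ be a subvector of $X$ of dimension $d_C\ge0$.

We observe three independent iid samples $\tilde{\mathbf Z},\hat{\mathbf Z},\bar{\mathbf Z}$, each of size $n$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or on the law within the model. We write $K$ for a generic constant, and all bounds are for sufficiently large $n$.

Fix $B\ge4$. A function on a unit cube is *$s$-smooth* if it is bounded by $B$ and, on every subcube of side $h$, lies within $Bh^s$ of a polynomial of degree at most $\lfloor s\rfloor$. This is Hölder smoothness for noninteger $s$ and Zygmund smoothness for integer $s$.

Let $\Pi_i$ be the Lebesgue $L_2$ projection onto functions that are polynomials of degree at most $\lfloor s\rfloor$ on each dyadic cube of side $2^{-i}$. We write $\Pi_i(x,y)$ for its kernel. The domain and $s$ are those of the function being estimated.

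## 3 Estimands

Let $\mu_j(x)=\mathbb E(Y|X=x,A=j)$. We estimate $\psi(c_0)$ at a fixed point $c_0$ in three examples.

**Example (Conditional covariance).** Here $\psi(c)=\mathbb E\{\mathrm{Cov}(A,Y|X)|C=c\}$. The case $d_C=0$ is the expected conditional covariance. The pseudo-outcome is
$$\phi=(A-\pi)(Y-\eta).$$

**Example (CATE).** Here $\psi(c)=\mathbb E(\mu_1-\mu_0|C=c)$, which is causal under the usual identification conditions. With $\omega_1=1/\pi$ and $\omega_0=1/(1-\pi)$, the pseudo-outcome is
$$\phi=\mu_1-\mu_0+A\omega_1(Y-\mu_1)-(1-A)\omega_0(Y-\mu_0).$$

**Example (Constant effect).** Here $d_C=0$, and $\mu_1-\mu_0$ is assumed to equal a constant $\psi$.

## 4 Proposed estimation procedure

### 4.1 Estimating nuisance functions

To make fits on disjoint regions independent, each fit uses a Poisson number of observations with mean $n'\asymp n$. We take $n'$ small enough that the probability of exhausting a sample is exponentially small. On that event we return zero.

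The basic estimator is the projection fit
$$\tilde\pi_i(x)=\frac1{n'}\sum_t\Pi_i\big(x^{(1)},\tilde X_t^{(1)}\big)\frac{\tilde A_t}{f_1(\tilde X^{(1)}_t)},\tag{1}$$
which uses $k_1=2^{id_1}$ cubes. Define $\hat\eta_j$ in the same way from $\hat{\mathbf Z}$, $Y$ and $f_2$, with $k_2=2^{jd_2}$ cubes. No Gram matrix is inverted, so $k_1$ and $k_2$ may exceed $n$, as in the density-adapted smoothers of McClean et al. (2024).

The CATE requires two other fits. We use separate parts of the training samples for the two arms.

*Outcome regression.* Fix small disjoint boxes in $[0,1]^{d_2}$ such that polynomial interpolation of degree $\lfloor s_2\rfloor$, at any one point from each box, has uniformly bounded weights. Here $s_2$ is the smoothness of $\mu_j$. Call a dyadic cube *filled* if each of its rescaled boxes contains an observation of $\hat{\mathbf Z}$ with $A=j$. Among filled cubes that contain $x^{(2)}$ and have volume at least $1/n$, take the smallest. Interpolate the outcomes nearest the centres of its boxes to obtain $\hat\mu_j(x)$. If there is no such cube, return zero.

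*Inverse propensity.* Start from $\tilde\omega=1/\max(\tilde\pi_i,1/B)$, with $2^{id_1}\asymp\sqrt n$. Apply a fixed number of updates
$$\tilde\omega\ \leftarrow\ \tilde\omega+\tilde\omega'-\tilde\omega\tilde\omega'\tilde\pi.\tag{2}$$
Here $\tilde\omega'$ is an independent copy of the current $\tilde\omega$, and $\tilde\pi$ is an independent projection fit. All are computed from disjoint parts of $\tilde{\mathbf Z}$. The last update uses $k_1$ cubes, and the earlier ones use order $n$. This gives $\tilde\omega_1$. Replacing $A$ by $1-A$ gives $\tilde\omega_0$.

### 4.2 Pseudo-outcome regression

Substitute the fits into $\phi$ to obtain $\hat\phi$. Let $Q$ be a dyadic cube of side $h$ containing $c_0$. Among observations of $\bar{\mathbf Z}$ with $C\in Q$, regress $\hat\phi$ on polynomials in $C$ of degree $\lfloor s_\psi\rfloor$, where $s_\psi$ is the smoothness of $\psi$. The estimate $\hat\psi$ is the fitted value at $c_0$. When $d_C=0$, it is the sample mean of $\hat\phi$.

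For the covariance we also use the *averaged* pseudo-outcome
$$\hat\phi=\frac1L\sum_{l=1}^L(A-\tilde\pi_{i_l})(Y-\hat\eta_{j_l}),\qquad i_l=i_0+ld_2,\quad j_l=j_0-ld_1.\tag{3}$$
All summands use the same two training samples and have the same product $k_1k_2$.

For the constant effect, let $T(Y)$ be the covariance estimate with outcome $Y$, and set $\hat\psi=T(Y)/T(A)$. Final estimates are truncated to $[-2,2]$, and are set to zero when undefined.

## 5 Main Assumptions

**Assumption 1 (Boundedness).** We have $|Y|\le1$, and the density of $X$ lies in $[1/B,B]$.

**Assumption 2 (Known margins).** The densities $f_1$ and $f_2$ are known.

No smoothness is imposed on the joint density.

**Assumption 3 (Separate covariates).** The propensity $\pi$ is an $s_1$-smooth function of $X^{(1)}$. For the covariance, $\eta$ is an $s_2$-smooth function of $X^{(2)}$. For treatment effects, $\mu_0$ and $\mu_1$ are $s_2$-smooth functions of $X^{(2)}$. Here $s_1,s_2>0$.

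**Assumption 4 (Positivity).** We have $1/B\le\pi\le1-1/B$.

**Assumption 5 (Smooth target).** If $d_C\ge1$, then $\psi$ is $s_\psi$-smooth, with $s_\psi>0$.

Some results use one of two further conditions. Both are taken to hold when $d_C=0$.

- **(S)** $s_\psi\ge s_1+s_2$.
- **(T)** $C$ is a subvector of $X^{(2)}$, and $s_\psi\ge s_2$.

## 6 Main results

Define
$$a=\frac{s_1}{d_1},\qquad b=\frac{s_2}{d_2},\qquad\bar a=\max(a,b),\qquad q=2+\frac{d_C}{s_\psi},\qquad\rho=\frac{a+b+\bar a}{1+q\bar a},$$
with $q=2$ when $d_C=0$. An oracle that knows $\phi$ has error $n^{-1/q}$, and $\rho<1/q$ exactly when $a+b<1/q$. Let
$$\delta_n=\begin{cases}n^{-1/q},&a+b\ge1/q,\\ n^{-\rho},&a+b<1/q,\ a\ne b,\\ n^{-\rho}(\log n)^{-(1+2a)/(2+2qa)},&a+b<1/q,\ a=b.\end{cases}$$

We begin with upper bounds, which hold for every $d_W$.

**Theorem 1 (Error of 3-way CF).** *Let Assumptions 1–5 hold and $n\le k_1,k_2\lesssim n^2$. For the conditional covariance,*
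$$\mathbb E|\hat\psi-\psi(c_0)|\lesssim h^{s_\psi}+k_1^{-a}k_2^{-b}+\sqrt{\frac{k_1k_2}{n^3h^{d_C}}},\tag{4}$$
*where the first term is absent if $d_C=0$. For the CATE, (4) holds with $k_2=n$. With suitable tuning:*

1. *The error is $\lesssim n^{-\min(\rho,1/q)}$ for the conditional covariance, for the constant effect and, if $a\ge b$, for the CATE.*
2. *If $a=b<1/(2q)$ and (S) holds, the estimators based on (3) have error $\lesssim\delta_n$ for the conditional covariance and the constant effect.*

Below the oracle threshold, part 1 takes $k_2\asymp n$ and $k_1\asymp n^{2-q\rho}$ when $a\ge b$.

Our main result is the converse. Let $\mathcal R_n=\inf_{\hat\psi}\sup\mathbb E|\hat\psi-\psi(c_0)|$. The infimum is over all estimators. The supremum is over laws satisfying Assumptions 1–5 with $f_1=f_2=1$.

**Theorem 2 (Minimax lower bound).** *Suppose $d_W\le d_U+d_V$. Then $\mathcal R_n\gtrsim\delta_n$ for the conditional covariance, for the constant effect and, under (T), for the CATE.*

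Combining the two theorems gives exact rates.

**Corollary 1 (Exact rates).** *Suppose $d_W\le d_U+d_V$. Then $\mathcal R_n\asymp\delta_n$, and 3-way CF attains this rate, for:*

1. *the expected conditional covariance and the constant effect, for all $s_1,s_2>0$;*
2. *the conditional covariance, if $a\ne b$ or (S) holds;*
3. *the CATE, including the average treatment effect, if $a>b$ and (T) holds.*

For example, when $d_C=0$ and $a=b<1/4$, the rate in part 1 is $n^{-3a/(1+2a)}/\sqrt{\log n}$.

For the expected conditional covariance, the exponent does not require the dimension restriction. One instrument and one precision variable are enough to produce it.

**Theorem 3 (Any number of confounders).** *For the expected conditional covariance with $a+b<1/2$ and any $d_W\ge0$,*
$$n^{-\rho}(\log n)^{-3/2}\lesssim\mathcal R_n\lesssim n^{-\rho}.$$

Finally, the 3-way covariance estimator is an average over triples of observations. An average over pairs cannot replace it, even when both nuisance functions are already known to their usual optimal accuracy.

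**Theorem 4 (Pairs do not suffice).** *Consider the expected conditional covariance with uniform margins. Restrict the model by $\|\pi-1/2\|_\infty\le n^{-a/(1+2a)}$ and $\|\eta\|_\infty\le n^{-b/(1+2b)}$. Suppose that*
$$\rho_2:=\frac{a+b+\bar a+4ab}{(1+2a)(1+2b)}<\frac12.$$
*Then every U-statistic of order two, with a nonrandom kernel that may depend on $n$, has worst-case root mean squared error $\gtrsim n^{-\rho_2}$.*

We always have $\rho_2<\rho$, and for this estimand the proof of Theorem 1 also bounds root mean squared error. When $a=b$, second-order U-statistics need $a\ge(\sqrt5-1)/4\approx0.309$ to attain $n^{-1/2}$. Three-way CF needs only $a\ge1/4$.

## 7 Discussion

In the settings of Corollary 1, the product of biases and the product of variances in (4) describe the difficulty of the problem itself. The only possible improvement in order is the logarithmic one at $a=b$, which averaging over resolutions attains.

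Assumption 2 can be weakened. Replace $f_1,f_2$ by independent estimates clipped to $[1/B,B]$. This leaves our variance bounds unchanged, and changes the mean of (1) by at most a constant times the sup-norm error. The rates in Theorem 1 therefore persist if that error has expectation $O(\delta_n)$.

Some dimension restriction is necessary for constant effects. Let $s_1=s_2=s<1$ and $d_U=d_V$. Differencing pairs within distance $h\le n^{-1/d}$, as in Robins et al. (2008), gives bias $O(h^{2s})$ and variance $O(n^{-2}h^{-d})$. The resulting rate $n^{-4s/(d+4s)}$ is faster than $\delta_n$ when $d_W>d_U+d_V+4s$.

We have not determined the treatment effect rates for large $d_W$, the CATE rate when $a<b$, or its logarithmic factor when $a=b$. Adaptation to unknown smoothness also remains open.

## A Proof of Theorem 1

### A.1 Helpful lemmas

Call $\hat g$ a *$(\beta,v)$-fit* of a bounded function $g$ if, uniformly in $x$,
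$$|\mathbb E\hat g(x)-g(x)|\lesssim\beta,\qquad\mathbb E\hat g(x)^2\lesssim v,\qquad\int|\mathrm{Cov}\{\hat g(x),\hat g(x')\}|\,dx'\lesssim1/n.$$
The last requirement is a version of the covariance condition of McClean et al. (2024). For independent pairs $(g_1,g_1')$ and $(g_2,g_2')$, we will use
$$\mathrm{Cov}(g_1g_2,g_1'g_2')=\mathrm{Cov}(g_1,g_1')\,\mathbb E(g_2g_2')+\mathbb Eg_1\,\mathbb Eg_1'\,\mathrm{Cov}(g_2,g_2').\tag{5}$$
Thus a product of independent fits with bounded means has integrated absolute covariance $\lesssim\min(v_1,v_2)/n$.

**Lemma 1 (Nuisance fits).** *For $n\le k_1,k_2\lesssim n^2$, the estimators $\tilde\pi_i$ and $\tilde\omega_j$ are $(k_1^{-a},k_1/n)$-fits, $\hat\eta_j$ is a $(k_2^{-b},k_2/n)$-fit, and $\hat\mu_j$ is an $(n^{-b},1)$-fit.*

*Proof.* The kernel $\Pi_i(x,y)$ is $O(2^{id_1})$, and vanishes unless $x,y$ share a cube. It reproduces polynomials, and $\mathbb E\tilde\pi_i=\Pi_i\pi$, which gives the bias bound. The covariance formula for Poisson sums gives
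$$|\mathrm{Cov}\{\tilde\pi_i(x),\tilde\pi_{i'}(x')\}|\lesssim\frac1n\int|\Pi_i(x,y)\Pi_{i'}(x',y)|\,dy.\tag{6}$$
The right side is $\lesssim2^{\min(i,i')d_1}/n$, and its integral over $x'$ is $\lesssim1/n$. The same argument applies to $\hat\eta_j$.

The fit $\hat\mu_j$ is bounded. Given the training covariates and treatments, its bias is $\lesssim h_*^{s_2}$, where $h_*$ is the selected side length, or 1 if no cube is selected. A cube of volume $v$ is unfilled with probability $\lesssim e^{-nv/K}$. Summing over dyadic volumes gives $\mathbb Eh_*^{s_2}\lesssim n^{-b}$.

Suppose $x,x'$ lie in different dyadic cubes of volume $v\ge1/n$. After multiplying each prediction by the indicator that its cube is filled, the two are independent. Their original covariance is therefore $O(e^{-nv/K})$. The integrated covariance is $\lesssim1/n+\sum_vve^{-nv/K}\lesssim1/n$, where the sum is over dyadic volumes.

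The initial $\tilde\omega$ is a bounded Lipschitz function of a projection fit with order $\sqrt n$ cubes. Its variance is $O(n^{-1/2})$, and its values in different cubes are independent. Hence it is an $(n^{-a/2}+n^{-1/4},1)$-fit. The bias after update (2) is
$$-\pi(\mathbb E\tilde\omega-1/\pi)^2-(\mathbb E\tilde\omega)^2(\mathbb E\tilde\pi-\pi).$$
By (5), an update with $k\ge n$ cubes turns a $(\beta,1)$-fit into a $(\beta^2+k^{-a},k/n)$-fit. Finitely many updates with $k\asymp n$ give an $(n^{-a},1)$-fit. The last gives bias $n^{-2a}+k_1^{-a}\lesssim k_1^{-a}$. ∎

Let $\Delta(x)=\mathbb E(\hat\phi-\phi\,|\,X=x,\tilde{\mathbf Z},\hat{\mathbf Z})$ and $N=nh^{d_C}$. Define
$$v=1+\sup_x\mathbb E(\hat\phi^2|X=x)+n\sup_x\int|\mathrm{Cov}\{\Delta(x),\Delta(x')\}|\,dx'.$$

**Lemma 2 (Pseudo-outcome regression).** *We have*
$$\mathbb E|\hat\psi-\psi(c_0)|\lesssim h^{s_\psi}+h^{-d_C}\int_{\{x:\,c\in Q\}}|\mathbb E\Delta(x)|\,dx+\sqrt{v/N}.$$

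*Proof.* By Chebyshev's inequality, the rescaled Gram matrix has eigenvalues bounded away from zero, except with probability $O(1/N)$. Truncation handles the exceptional event. On its complement, the estimate before truncation is $\sum_tw_t\hat\phi(\bar Z_t)$. The weights depend only on the $\bar C_t$, reproduce polynomials, and satisfy $|w_t|\lesssim1\{\bar C_t\in Q\}/N$. The error equals
$$\sum_tw_t\{\psi(\bar C_t)-\psi(c_0)\}+\sum_tw_t(\mathbb E\Delta)(\bar X_t)+\sum_tw_t(\hat\phi-\Delta-\psi)(\bar Z_t)+\sum_tw_t(\Delta-\mathbb E\Delta)(\bar X_t).$$
The first two sums give the first two terms of the bound. Given the training data and the $\bar C_t$, the third has independent centred summands, so its second moment is $\lesssim v/N$. For the fourth, condition on the $\bar X_t$ and expand the square. The diagonal and off-diagonal terms each contribute $\lesssim v/N$. ∎

### A.2 A single pair of resolutions

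For the covariance, $\Delta=(\tilde\pi-\pi)(\hat\eta-\eta)$. For the CATE, $\Delta$ is the sum of $-\pi(\tilde\omega_1-\omega_1)(\hat\mu_1-\mu_1)$ and an independent term of the same form. Lemma 1 and (5) give $|\mathbb E\Delta|\lesssim k_1^{-a}k_2^{-b}$ and $v\lesssim k_1k_2/n^2$. This proves (4).

Put $\delta=n^{-\min(\rho,1/q)}$ and $h\asymp\delta^{1/s_\psi}$. If $a\ge b$, take $k_2\asymp n$ and $k_1\asymp n^2\delta^q$. Every term of (4) is then $O(\delta)$. For the covariance with $a<b$, exchange the two choices.

### A.3 Averaging over resolutions

Let $a=b<1/(2q)$, and assume $d_1\le d_2$ by symmetry. Put $\nu=1-q\rho>0$, $h\asymp\delta_n^{1/s_\psi}$ and $\kappa=n^3\delta_n^q\log n$. Then
$$\kappa=n^{2+\nu+o(1)},\qquad\kappa^{-a}\asymp\delta_n\sqrt{\log n}.$$
Choose $L\asymp\log n$ and $i_0,j_0$ in (3) so that the numbers of cubes satisfy $k_{1l}k_{2l}\asymp\kappa$ and $n\le k_{2l}\le n^{1+\nu/3}$.

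By independence and (6),
$$\mathbb E(\hat\phi^2|Z)\lesssim\frac1{L^2n^2}\sum_{l,l'}\min(k_{1l},k_{1l'})\min(k_{2l},k_{2l'})\lesssim\frac{\kappa}{Ln^2}.$$
By (5) and (6), the last term of $v$ is $O(n^{\nu/3})$. Hence $v/N\lesssim\delta_n^2$.

For the bias, write $\mathbb E\Delta=L^{-1}\sum_lr_l$, where $r_l=(\pi-\Pi_{i_l}\pi)(\eta-\Pi_{j_l}\eta)=O(\kappa^{-a})$. We show that these products are nearly orthogonal.

Let $g$ be $s$-smooth and $i'\ge i$. Write
$$g-\Pi_ig=(g-\Pi_{i'}g)+\sum_{j=i}^{i'-1}(\Pi_{j+1}g-\Pi_jg).$$
The $j$th summand is piecewise polynomial, with gradient $O(2^{j(1-s)})$. On a dyadic cube of side $2^{-i'}$, the oscillation of $g-\Pi_ig$ is therefore
$$\lesssim2^{-is}\,2^{-(i'-i)\min(s,1)/2}.\tag{7}$$

Our choices make $2^{-i_l}$ polynomially smaller than $2^{-j_l}$, so $2^{-i_l(s_1+s_2)}=o(\delta_n)$. By (S), the $d$-dimensional dyadic cubes of side $2^{-i_l}$ tile $\{x:c\in Q\}$. For $l'<l$, the factor $\pi-\Pi_{i_l}\pi$ integrates to zero on each such cube. The other three factors of $r_lr_{l'}$ have resolution index at most $i_{l'}$. Applying (7) to them gives
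$$h^{-d_C}\Big|\int_{\{x:\,c\in Q\}}r_lr_{l'}\Big|\lesssim\kappa^{-2a}2^{-(l-l')/K}.$$
By Cauchy–Schwarz, the middle term in Lemma 2 is $\lesssim\kappa^{-a}/\sqrt L\asymp\delta_n$.

### A.4 The constant effect

Let $\delta$ be the rate from Section A.2 or A.3. The outcome $Y-\psi A$ has regression $\mu_0$ and zero conditional covariance with $A$. Hence $\mathbb E|T(Y-\psi A)|\lesssim\delta$.

The variance bounds for projection fits did not use smoothness, so $\mathrm{Var}\,T(A)\lesssim\delta^2$. Also $\mathbb ET(A)=\mathbb E\{\pi(1-\pi)\}+O(n^{-a})$. Thus $T(A)\ge1/(4B)$ except with probability $O(\delta^2)$. The result follows from $T(Y)/T(A)-\psi=T(Y-\psi A)/T(A)$ and truncation. ∎

## B Proof of Theorem 2

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4). Suppose two priors put probability $1-o(1)$ on target values at least $\epsilon$ and at most $-\epsilon$, respectively. If the Kullback–Leibler (KL) divergence between the two mixture laws is at most $1/8$, then $\mathcal R_n\gtrsim\epsilon$.

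From now on we code $A$ as $\pm1$, which rescales the estimands by constants, and take $Y\in\{\pm1\}$. Densities are relative to the uniform law of $Z$.

For small $\epsilon$, let $\chi(c)\in[0,1]$ be a smooth bump of width $K\epsilon^{1/s_\psi}$ with $\chi(c_0)=1$, extended with period $1/2$ in each coordinate. For large $K$, the function $\epsilon\chi$ is $s$-smooth with a small constant, for $s=s_\psi$ and, under (T), for $s=s_2$. If $d_C=0$, put $\chi=1$. In both cases,
$$\epsilon^2\,\mathrm{vol}(\mathrm{supp}\,\chi)\lesssim\epsilon^q.$$
The two densities $1\pm\epsilon\chi AY$, with $\epsilon$ a small multiple of $n^{-1/q}$, give $\mathcal R_n\gtrsim n^{-1/q}$.

It remains to treat $a+b<1/q$. Section B.1 constructs the priors. Sections B.2 and B.3 compare them on clusters of observations, and Section B.4 sums over clusters.

### B.1 Construction

**Scales.** Let $\nu=1-q\rho$. Since $a+b<\rho<1/q$, we have $0<\nu<1-2(a+b)$. If $a=b$, take $R_1=R_2=2$. If $a>b$, take $R_1=2$, and $R_2>2$ with $R_2^b<2^a$. Reverse the roles if $a<b$. Taking both ratios close enough to 2, we ensure that
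$$\Gamma:=R_1^aR_2^b\quad\text{satisfies}\quad\Gamma^2\le2^{1-\nu}.$$

Let $L_*=L$ if $a=b$, and $L_*=1$ otherwise. Choose the integer $L$ so that $2^L\asymp L_*n\delta_n^q$. Then $2^L=n^{\nu+o(1)}$. For $0\le l,m\le L$, set
$$k_l=\Lambda nR_1^l,\qquad k'_m=\Lambda nR_2^m,\qquad\alpha_l=c_1k_l^{-a},\qquad\beta_m=c_1(k'_m)^{-b},$$
$$\epsilon=c_2(\Lambda n)^{-a-b}2^{-\bar aL}L_*^{-1/2},\qquad w_{lm}=\frac{\epsilon}{\alpha_l\beta_m}.$$
We choose $c_1$ small, then $\Lambda$ large, then $c_2$ small. Once they are fixed, $\epsilon\asymp\delta_n$. The constants in the estimates below do not depend on $\Lambda$ or $c_2$.

Over pairs with $l+m\in\{L,L+1\}$,
$$\max w_{lm}\lesssim c_2L^{-1/2}\ \text{ if }a=b,\qquad\sum w_{lm}\lesssim c_2\ \text{ if }a\ne b.\tag{8}$$
The second bound is a geometric sum. In particular,
$$\epsilon\lesssim\alpha_l\beta_m\quad\text{whenever }l+m\le L.\tag{9}$$

**Random fields.** Let $N_l$ be the least even integer that is at least $k_l^{1/d_1}$. Fix a smooth $\varphi$, supported in $(-1,1)^{d_1}$, with $\sum_{j\in\mathbb Z^{d_1}}\varphi(\cdot-j)^2=1$. On the unit torus define
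$$\xi_l(x^{(1)})=\sum_j\vartheta_{lj}\,\varphi(N_lx^{(1)}-j),\qquad1\le l\le L.$$
The $\vartheta_{lj}$ are uniform random signs. They are independent except for one constraint: shifting the first coordinate of $U$ by $1/2$ reverses $\xi_l$. Define $\zeta_m(x^{(2)})$ in the same way, using $k'_m$ and the first coordinate of $V$.

All $2L$ fields are independent, symmetric in law and uniformly bounded. At every point, each has mean 0 and variance 1. Put $\xi_0=\zeta_0=0$, and define
$$F_p=\sum_{l\le p}\alpha_l\xi_l,\qquad G_r=\sum_{m\le r}\beta_m\zeta_m,\qquad F=F_L,\qquad G=G_L.$$

On a cube of side $h$, Taylor expand the levels with $N_lh\le1$ and discard the others. This approximates $F$ by a polynomial with error
$$\lesssim c_1\sum_lN_l^{-s_1}\min\{1,(N_lh)^{\lfloor s_1\rfloor+1}\}\lesssim c_1h^{s_1}.$$
So $F$ is $s_1$-smooth, and similarly $G$ is $s_2$-smooth, with small constants. Also $|F|\lesssim\alpha_0$ and $|G|\lesssim\beta_0$.

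**The staircase.** Write
$$\bar\xi_l=\xi_l/\alpha_l,\qquad\bar\zeta_m=\zeta_m/\beta_m,\qquad\nabla_l=\bar\zeta_{L+1-l}-\bar\zeta_{L-l},\qquad\sigma_l=F_l^2+\sum_{j>l}\alpha_j^2.$$
Thus $\sigma_l=\mathbb E(F^2|\xi_1,\dots,\xi_l)$. Call $(l,m)$ an *edge* if $l,m\ge1$ and $l+m\in\{L,L+1\}$. The edges form the path $\zeta_L,\xi_1,\zeta_{L-1},\xi_2,\dots,\zeta_1,\xi_L$.

The basic perturbation, and a correction needed for treatment effects, are
$$H_1=-\epsilon\sum_{l=1}^L\bar\xi_l\nabla_l,\qquad H_2=\epsilon\sum_{l=1}^L\sigma_{l-1}\bar\xi_l\nabla_l-\epsilon F\bar\zeta_L.$$
When $a=b$, $H_1$ is not uniformly bounded, so we replace it by products with the same linear part. Let $\lambda=10$ if $a=b$, and $\lambda=1/L$ otherwise. Let $\iota=0$ for the covariance and $\iota=1$ for treatment effects. Define
$$H=\frac1\lambda\,\mathrm{Im}\Big\{\prod_{l=1}^L(1+\mathrm i\lambda\epsilon\bar\xi_l\bar\zeta_{L-l})-\prod_{l=1}^L(1+\mathrm i\lambda\epsilon\bar\xi_l\bar\zeta_{L+1-l})\Big\}+\iota H_2.\tag{10}$$

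Let $\Theta$ be a subproduct of either product, over a set $E$ of edges. Bounding its modulus and argument using (8) gives, for small $c_2$,
$$|\Theta|\le2,\qquad|\mathrm{Im}\,\Theta|\lesssim\lambda\sum_Ew_{lm},\qquad|\mathrm{Re}\,\Theta-1|\lesssim\Big(\lambda\sum_Ew_{lm}\Big)^2.\tag{11}$$
Since $|H_2|\lesssim\alpha_0^2\sqrt L=o(1)$, we obtain $|H|\le1/2$.

**The two priors.** For $\varsigma=\pm1$, define the random density
$$P_\varsigma=(1+\varsigma\chi H)\{\ell+\varsigma\epsilon\chi Y(A+\iota F)\},\qquad\ell=(1+AF)(1+YG).$$
The function $H$ changes sign when all the $\xi_l$ do, and also when all the $\zeta_m$ do. The two half shifts preserve $\chi$. Hence the covariate density $1+\varsigma\chi H$ has exactly uniform margins.

In both models $\mathbb E(A|X)=F$. If $\iota=0$, then $\mathbb E(Y|X)=G$ and $\mathrm{Cov}(A,Y|X)=\varsigma\epsilon\chi$. If $\iota=1$, the braces factor as $(1+AF)\{1+Y(G+\varsigma\epsilon\chi A)\}$. The outcome regressions are then $G\pm\varsigma\epsilon\chi$, and the effect is $2\varsigma\epsilon\chi$. Every draw belongs to the required model, and its target is a fixed positive multiple of $\varsigma\epsilon$.

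### B.2 Exact cancellation

Reduce all coordinates modulo $1/2$. Two points are *$\xi$-linked at level $l$* if their $X^{(1)}$ coordinates are then within $2/N_l$ in the periodic sup-distance. Define $\zeta$-links in the same way. A link at one level is also a link at all lower levels. The *clusters* of the sample are the connected components of the graph of level-1 links of either type.

Different clusters involve disjoint sets of independent signs. The mixture density of the sample is therefore the product, over clusters $T$, of
$$P^T_\varsigma=\mathbb E\prod_{i\in T}P_\varsigma(Z_i).$$
Here and in Section B.3, expectations are over the fields only.

The *depth* of $T$ is $(p,r)$, where $p$ and $r$ are the highest levels of its $\xi$-links and $\zeta$-links, or zero if there are none. Let $\mathbb E_{p,r}$ denote expectation given $\xi_1,\dots,\xi_p,\zeta_1,\dots,\zeta_r$. The remaining fields are independent across the points of $T$, so
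$$P^T_\varsigma=\mathbb E\prod_{i\in T}\mathbb E_{p,r}P_\varsigma(Z_i).\tag{12}$$

Put $\mathsf A=1+AF_p$ and $\mathsf Y=1+YG_r$. The first two moments of the fields give
$$\mathbb E_{p,r}\{\sigma_{l-1}\bar\xi_l(1+AF)\}=\begin{cases}\sigma_{l-1}\bar\xi_l\mathsf A,&l\le p,\\ \sigma_pA,&l>p,\end{cases}\qquad\mathbb E_{p,r}\{\bar\zeta_m(1+YG)\}=\begin{cases}\bar\zeta_m\mathsf Y,&m\le r,\\ Y,&m>r.\end{cases}\tag{13}$$
The first identity also holds with every $\sigma$ replaced by 1.

**Lemma 3 (Shallow clusters).** *If $p+r<L$, then $\mathbb E_{p,r}(H_1\ell)=-\epsilon AY$ and $\mathbb E_{p,r}P_\varsigma=\mathsf A\mathsf Y$. Hence $P^T_+=P^T_-$ for clusters of such depth.*

*Proof.* By iterated expectation, we may assume $p+r=L-1$. For $l\le p$, both indices in $\nabla_l$ exceed $r$, so their contributions cancel by (13). The other terms telescope, since $\sum_{l>p}\nabla_l=\bar\zeta_{r+1}$. Therefore $\mathbb E_{p,r}(H_1\ell)=-\epsilon AY$, and
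$$\mathbb E_{p,r}(H_2\ell)=\epsilon\sigma_pAY-\epsilon(F_p+A\sigma_p)Y=-\epsilon F_pY.$$

Each higher-order term from the products in (10) contains at least three disjoint edges. Every edge has an endpoint on which we have not conditioned. The term is thus linear in each of at least three independent centred fields. Since $\ell$ has degree two, it contributes nothing. Hence
$$\mathbb E_{p,r}(H\ell)=-\epsilon Y(A+\iota F_p).$$
Comparing the coefficients of $1$ and $A$ gives $\mathbb E_{p,r}H=\mathbb E_{p,r}(HF)=0$. Substituting into $P_\varsigma$ proves the claim. ∎

### B.3 The remaining clusters

**Lemma 4 (Deep clusters).** *If $T$ has size $t$ and depth $(p,r)$, with $D=p+r-L+1\ge1$, then*
$$|P^T_+-P^T_-|\le K^t\epsilon D^2\Gamma^D.$$

*Proof.* Let $l_0=L-r$ and $m_0=L-p$. Call the fields $\xi_{l_0},\dots,\xi_p$ and $\zeta_{m_0},\dots,\zeta_r$ *exposed*. Call an edge exposed if both its endpoints are. Every other edge has exactly one unconditioned endpoint.

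Let $\Theta_-$ and $\Theta_+$ be the exposed parts of the first and second products in (10). Each has at most $D$ factors. Put
$$S=S_-=\epsilon\sum_{l<l_0}\bar\xi_l,\qquad S'=S'_-=\epsilon\sum_{m<m_0}\bar\zeta_m,\qquad S_+=S+\epsilon\bar\xi_{l_0},\qquad S'_+=S'+\epsilon\bar\zeta_{m_0}.$$
Multiplying either full product by $\ell$ and applying $\mathbb E_{p,r}$ gives
$$\Theta_\pm(\mathsf Y+\mathrm i\lambda S_\pm Y)(\mathsf A+\mathrm i\lambda S'_\pm A).$$
Since $l_0+m_0\le L$, (9) gives $|S_\pm S'_\pm|\lesssim\epsilon^2/(\alpha_{l_0}\beta_{m_0})\lesssim\epsilon$. Using (13) for $H_2$, we obtain
$$\mathbb E_{p,r}P_\varsigma=\mathsf A\mathsf Y+\varsigma\chi\{J_0\mathsf A\mathsf Y+(J_1+\varrho S)\mathsf AY+(J_2+\varrho S')A\mathsf Y\}+O(\epsilon),\tag{14}$$
where $\varrho=\mathrm{Re}(\Theta_--\Theta_+)$ and
$$\begin{aligned}J_0&=\lambda^{-1}\mathrm{Im}(\Theta_--\Theta_+)+\iota\epsilon\sum_{\text{exposed }(l,m)}(-1)^{L+1-l-m}\sigma_{l-1}\bar\xi_l\bar\zeta_m-\iota\epsilon1_{\{r=L\}}F_p\bar\zeta_L,\\ J_1&=\epsilon\bar\xi_{l_0}(\iota\sigma_{l_0-1}-\mathrm{Re}\,\Theta_+),\\ J_2&=\epsilon\bar\zeta_{m_0}(\iota\sigma_p-\mathrm{Re}\,\Theta_+)-\iota\epsilon1_{\{r=L\}}\bar\zeta_L\sum_{j>p}\alpha_j^2.\end{aligned}$$
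We read $J_1$ as zero if $l_0=0$. With $\bar w=\min(1,w_{pr})$, bounds (8), (9) and (11) give
$$|J_0|\lesssim\bar w,\qquad|J_1|\lesssim\bar w\beta_{m_0},\qquad|J_2|\lesssim\bar w\alpha_{l_0},\qquad|\varrho|\lesssim\min(1,D^2/L).\tag{15}$$

All factors in (12) are bounded, so dropping the $O(\epsilon)$ term in (14) costs at most $K^t\epsilon$. Reversing $\varsigma$ then amounts to reversing each summand of $S$ and $S'$, and finally reversing $(J_0,J_1,J_2)$.

We bound these steps with the following fact. Let $g_1,\dots,g_t$ be polynomials in $e\in[-1,1]^j$, where $j\le3$. Suppose $|\partial_Ig_i|\le K\prod_{k\in I}\gamma_k$ for every subset $I$ of coordinates, including the empty set. The product rule and integration over the cube give
$$\Big|\sum_{e\in\{\pm1\}^j}e_1\cdots e_j\prod_{i=1}^tg_i(e)\Big|\le(2t)^jK^t\gamma_1\cdots\gamma_j.\tag{16}$$

*Reversing one summand.* Fix $1\le l<l_0$. The field $\xi_l$ enters (14) in only two ways: through $\alpha_l\xi_l$ inside $\mathsf A$ and the $\sigma$'s, and through $\epsilon\bar\xi_l$ in $S$. Multiply the former by $e_1$ and the latter by $e_2$.

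By the symmetry of $\xi_l$, the expected product at $e\in\{\pm1\}^2$ depends only on $e_1e_2$. This remains true after other summands have been reversed. Apply (16) with $\gamma_1=\alpha_l$ and $\gamma_2=D^2\epsilon/(L\alpha_l)$. The step costs at most $K^tD^2\epsilon/L$. The same argument applies to $S'$, and there are at most $2L$ such steps.

*Reversing the $J$'s.* Multiply the exposed summands $\alpha_l\xi_l$ inside $\mathsf A$ and the $\sigma$'s by $e_1$. Multiply the exposed summands inside $\mathsf Y$ by $e_2$. Then replace
$$(J_0,J_1,J_2)\quad\text{by}\quad(e_3J_0,\ e_2e_3J_1,\ e_1e_3J_2).$$

Reversing all exposed $\xi$ fields conjugates $\Theta_\pm$ and fixes $\varrho,S,S'$. By the displayed formulas, it has the same effect as reversing $(e_1,e_3)$. Likewise, reversing all exposed $\zeta$ fields has the same effect as reversing $(e_2,e_3)$. The expected product at $e\in\{\pm1\}^3$ therefore depends only on $e_1e_2e_3$.

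We have $|\partial_{e_1}\sigma_l|\lesssim\alpha_0\alpha_{l_0}$ and $\alpha_0\sqrt L\lesssim1$. Together with (15), these show that (16) applies with $\gamma=(\alpha_{l_0},\beta_{m_0},\bar w)$. This step costs at most
$$K^t\alpha_{l_0}\beta_{m_0}w_{pr}=K^t\epsilon\Gamma^{D-1}.$$
Adding the costs proves the lemma. ∎

### B.4 Summing over clusters

Because $H$ is odd in the $\zeta$ fields, the two mixtures have the same law of the covariates. Given the covariates, clusters are independent. Also $P_\varsigma\ge1/4$. Bounding each conditional KL divergence by the chi-squared divergence gives
$$\mathrm{KL}\le\mathbb E\sum_TK^{|T|}\max|P^T_+-P^T_-|^2,\tag{17}$$
where the maximum is over treatments and outcomes. Only clusters that meet $\mathrm{supp}\,\chi$ contribute.

We count clusters of size $t$ and depth $(p,r)$. Choose a spanning tree containing a deepest link of each type that is present, and root it at a point of $\mathrm{supp}\,\chi$. There are at most $t^{t+1}$ rooted trees with these links marked, and at most $(3n)^t/t!$ index sets. The joint density of $t$ covariate vectors is at most $(3/2)^t$.

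Integrate from the leaves. An ordinary link has volume $\lesssim1/(\Lambda n)$. The two marked links have volumes $\lesssim1/k_p$ and $\lesssim1/k'_r$ if they join different pairs. If they join the same pair, put $h_1=k_p^{-1/d_1}$ and $h_2=(k'_r)^{-1/d_2}$. Their joint volume is then
$$\lesssim\frac{h_1^{d_1}h_2^{d_2}}{\max(h_1,h_2)^{d_W}}\le(k_pk'_r)^{-1+d_W/(d_1+d_2)}\le(k_pk'_r)^{-2/3}.$$
The last inequality is the only use of $d_W\le d_U+d_V$. The expected number of such clusters is therefore at most
$$n\,\mathrm{vol}(\mathrm{supp}\,\chi)\,K^t\Lambda^{1-t}\big\{R_1^{-p}R_2^{-r}+n^{-1/3}2^{-2(p+r)/3}\big\}.\tag{18}$$

Take $\Lambda$ large enough that the sum over $t$ in (17) converges. Lemmas 3 and 4 give
$$\mathrm{KL}\lesssim n\epsilon^q\sum_{\substack{0\le p,r\le L\\ p+r\ge L}}D^42^{(1-\nu)D}\big\{R_1^{-p}R_2^{-r}+n^{-1/3}2^{-2(p+r)/3}\big\}.$$

For fixed $D$, the sum of $R_1^{-p}R_2^{-r}$ is $\lesssim L_*2^{-L-D}$. The first term thus contributes $\lesssim n\epsilon^qL_*2^{-L}\lesssim c_2^q$.

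Since $D\le L+1$ and $n\epsilon^q\lesssim2^L$, the second term contributes
$$\lesssim L^6n^{-1/3}\max\{2^{L/3},2^{(2/3-\nu)L}\}.$$
This tends to zero, because $2^L=n^{\nu+o(1)}$, $\nu<1$ and $\nu(2/3-\nu)\le1/9$. Taking $c_2$ small makes $\mathrm{KL}\le1/8$, which proves Theorem 2. ∎

## C Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound, use the fields of Section B.1 with $R_1=R_2=2$, $2^L\asymp n^{1-2\rho}$, and
$$\epsilon=c_2(\Lambda n)^{-a-b}2^{-\bar aL}L^{-3/2}.$$
Every edge has $w_{lm}\lesssim c_2/L$, so $|H_1|\le1/2$. Now take
$$P_\varsigma=(1+\varsigma H_1)\ell^\circ,\qquad\ell^\circ=1+AF+YG.\tag{19}$$

These laws have uniform margins and regressions $F$ and $G$. Their target is $-\int FG(1+\varsigma H_1)$, with prior mean $\varsigma\epsilon$. The integrand is bounded, and is independent at unlinked points, so the prior variance is $O(1/n)=o(\epsilon^2)$. Comparing coefficients in Lemma 3 gives
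$$\mathbb E_{p,r}(H_1\ell^\circ)=0\qquad\text{when }p+r<L.\tag{20}$$

Call a cluster *informative* if it has a link at level $L$, or if two distinct pairs carry a $\xi$-link and a $\zeta$-link whose levels sum to $L$.

**Other clusters contribute nothing.** If the depth satisfies $p+r<L$, this follows from (20). Otherwise, both deepest links join the same pair $\{i,j\}$. Let $(p',r')$ be the depth computed from all other pairs. Since the cluster is not informative, $p+r'<L$ and $p'+r<L$.

Under $\mathbb E_{p',r'}$, the block $\{i,j\}$ and the other individual points are independent. By (20), the factors for the other points do not depend on $\varsigma$. The coefficient of $\varsigma$ for the block is $\mathbb E_{p',r'}\{H_1(X_i)\ell_i^\circ\ell_j^\circ\}$, plus the same expression with $i,j$ exchanged.

Split $\ell_j^\circ$ into $1+A_jF(X_j)$ and $Y_jG(X_j)$. The first part is independent of $H_1(X_i)\ell^\circ_i$ under $\mathbb E_{p,r'}$, and the second is independent of it under $\mathbb E_{p',r}$. Both contributions vanish by (20).

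**A bound for every cluster.** Expand $\prod_{i\in T}P_\varsigma(Z_i)$, with $t=|T|$. Each observation supplies at most one edge term $\pm w_{lm}\xi_l\zeta_m$, and at most one regression term $\alpha_l\xi_l$ or $\beta_m\zeta_m$. A monomial contributes to $P^T_+-P^T_-$ only if it has an odd number of edge terms and each field occurs an even number of times.

The edges used an odd number of times form disjoint subpaths of the staircase, and each endpoint must carry a regression term. At least one subpath has odd length $j$, so it joins some $\xi_l$ to some $\zeta_m$. Its first edge has weight at most $K^j\epsilon/(\alpha_l\beta_m)$. Therefore
$$\alpha_l\beta_m\prod_{\text{subpath}}w\le K^j\epsilon L^{1-j}.$$

There are at most $2L$ subpaths of each length. Their edges and two regression terms can be assigned to observations in at most $t^{j+2}$ ways. The remaining choices sum in absolute value to at most $K^t$. Hence
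$$|P^T_+-P^T_-|\le K^tL\epsilon\sum_{k=0}^{2L}(Kt/L)^k\le K^te^{2Kt}L\epsilon,$$
where we used $(Kt/L)^k\le(2Kt)^k/k!$ for $k\le2L$.

The tree count in Section B.4 shows that the expected number of informative clusters of size $t$ is at most $nK^t\Lambda^{1-t}L2^{-L}$. The marked links now join different pairs, so no dimension restriction is needed. For large $\Lambda$, (17) gives
$$\mathrm{KL}\lesssim n\epsilon^2L^32^{-L}\lesssim c_2^2.$$
Taking $c_2$ small yields $\mathcal R_n\gtrsim\epsilon\asymp n^{-\rho}(\log n)^{-3/2}$. ∎

## D Proof of Theorem 4

Use (19) with $L=2$, the same formulas for $\alpha_l$ and $\beta_m$, and
$$k_1=n^{1/(1+2a)},\qquad k_1'=n^{1/(1+2b)},\qquad k_2=k_2'=n^{2-2\rho_2},\qquad\epsilon=c_2n^{-\rho_2}.$$
The identity
$$\rho_2=\max\Big\{\frac{2a+b/(1+2b)}{1+2a},\ \frac{2b+a/(1+2a)}{1+2b}\Big\}$$
shows that all three edges have $w_{lm}\lesssim c_2$. For small $c_1$ and $c_2$, every draw lies in the restricted model. So does the uniform law $P_0$.

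The difference between the two mixture densities of a pair of observations is
$$\Delta_2=2\,\mathbb E[\{H_1(X_1)+H_1(X_2)\}\ell_1^\circ\ell_2^\circ].$$
The level-1 terms cancel along the staircase, leaving
$$\Delta_2=-2\epsilon(A_1Y_2+A_2Y_1)\,\mathbb E\{\xi_2(X_1)\xi_2(X_2)+\zeta_2(X_1)\zeta_2(X_2)\}.$$
Under $P_0$, this kernel has conditional mean zero given either observation. Its squared $L_2$ norm is $\lesssim\epsilon^2/k_2\lesssim n^{-2}$.

Let $T$ be a U-statistic of order two with finite worst-case root mean squared error $e$. Let $g_2$ be the degenerate part of its kernel under $P_0$. The Hoeffding decomposition gives $\|g_2\|_2^2\le\binom{3n}2e^2$. The means of $T$ under the two mixtures therefore satisfy
$$|\mathbb E_+T-\mathbb E_-T|=\Big|\int g_2\Delta_2\,dP_0^2\Big|\lesssim e.$$
The prior mean of the target is $\varsigma\epsilon$, so $|\mathbb E_\varsigma T-\varsigma\epsilon|\le e$. Thus $2\epsilon\le(2+K)e$, and $e\gtrsim n^{-\rho_2}$. ∎
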